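# Panel nonparametric regression with an endogenous common regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric regression on a regressor common to all $N$ units of a fixed-effects panel is studied without exogeneity, instruments or a factor model. When the correlation between the disturbances and functions of the regressor is bounded away from one, the identified set is centred at the generalized least squares (GLS) estimand, and the GLS variance controls its radius. Minimax rates are derived for $T$ independent periods, assuming conditional fourth moments, covariance eigenvalues bounded below with a bounded average, a GLS variance of order $1/N$, and $s>q/2$ derivatives in $q$ variables. For $N$ up to a multiple of $T/\log T$, the minimax mean squared error has order $(NT)^{-2s/(2s+q)}+B^2/N^2$, where $B$ bounds the response of the regressor to a uniform shift in the disturbances. For $N$ beyond a multiple of $T\log^5T$, it deteriorates to $1/T$ up to a logarithmic factor, even when the regression function is point identified. This deterioration does not occur under exogeneity.

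*JEL classification:* C13, C14, C23

*Keywords:* Panel data; Endogeneity; Cross-sectional dependence; Generalized least squares; Partial identification; Minimax rate

## 1. Introduction

Many panels record how countries, regions or firms respond to one aggregate variable. Extending the common trend model of Robinson (2012), Lee and Robinson (2015) studied

$$Y_{it}=\lambda_i+m(Z_t)+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$

where the $\lambda_i$ are fixed effects and the $q$-vector $Z_t$ is shared by all units. They showed that smoothing the cross-sectional averages is dominated by a GLS estimate that exploits cross-sectional dependence. Their theory assumes $E(U_{it}|Z_t)=0$. Yet in their motivating example $Y_{it}$ is a Eurozone house price index and $Z_t$ is the interest rate of the European Central Bank, which reacts to economic shocks. Time effects are no remedy, because they would absorb $m(Z_t)$.

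Endogeneity of this kind is usually handled by instruments or by a factor model. Pesaran (2006) proxied factors by cross-sectional averages; Bai (2009) and Moon and Weidner (2017) allowed common regressors in linear models with finitely many strong factors; Armstrong et al. (2022) allowed weak factors, but need regressor variation that a common regressor lacks; Gabaix and Koijen (2024) built instruments from idiosyncratic shocks. Closest to our starting point, Avarucci and Zaffaroni (2019) found that GLS removes bias due to latent factors in linear panels. Ćevid et al. (2020) used a related spectral transformation against dense confounding.

We ask what the GLS weights of (1) achieve when exogeneity is dropped and cross-sectional dependence is left unstructured. Let $\nu$ be the smallest variance, net of $Z_t$, of a weighted average of the disturbances. Under exogeneity $\nu$ determines efficiency. Without it, $\nu$ also determines identification. If no linear combination of the disturbances is nearly a function of $Z_t$, the GLS estimand is the centre of the identified set. That set has radius $\min\{(\kappa\nu)^{1/2},B\nu\}$, where $\kappa$ and $B$ are bounds on endogeneity defined below.

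We then find how well $m$ can be estimated when the covariance matrix is unknown. We assume independent periods, $\nu=O(1/N)$, $s>q/2$ derivatives, and the moment and eigenvalue bounds of Section 3. For $s=2$, $q=1$, a fixed $B>0$ and $N=T^a$, the minimax mean squared error (MSE) has the following order.

| Cross-sectional size | Minimax MSE | Limiting factor |
|---|---|---|
| $0<a\le 2/3$ | $N^{-2}$ | partial identification |
| $2/3\le a<1$ | $(NT)^{-4/5}$ | sampling error, as under exogeneity |
| $a>1$ | $T^{-1}$, up to logarithms | unknown covariance matrix |

There is thus a range of $N$ in which endogeneity costs nothing in rate. The range ends abruptly: the exponent of $1/T$ falls from $8/5$ to $1$ as $a$ crosses one. To our knowledge neither these rates nor the discontinuity has been obtained before.

Several ingredients are borrowed. Our identification calculation is related to the sensitivity analyses of Armstrong and Kolesár (2021) and Zheng et al. (2024). Our estimate combines the covariance adjustment of Rao (1967) with the partly linear regression of Robinson (1988). It is computed by averaged stochastic approximation, whose analysis we adapt from Bach and Moulines (2013) and Jain et al. (2017). The nearest precedent for our last lower bound is Verzelen and Gassiat (2018); see also Kong and Valiant (2018). They showed that explained variance cannot be estimated consistently under an unknown design covariance when the dimension is a power, above one, of the sample size. We treat a different parameter and need only a polylogarithmic excess of $N$ over $T$. Our proof hides the sign of the regression in a chain of latent variables.

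Section 2 treats identification, Section 3 feasible estimation, and Section 4 lower bounds. Appendix A proves the theorems, using lemmas established in Appendix B.

## 2. Identification by GLS weighting

Write (1) as $Y_t=\lambda+m(Z_t)1_N+U_t$, with $EU_t=0$ and $1_N$ the vector of ones. Put $Q=I-1_N1_N'/N$ and $\bar Y_t=1_N'Y_t/N$. The Euclidean and spectral norms are denoted $|\cdot|$, and $\preceq$ is the positive semidefinite order.

The level of $m$ is a matter of normalization. We therefore work in the Hilbert space of square integrable functions of $Z_t$ with mean zero, and write $\|g\|^2=\operatorname{Var}g(Z_t)$. We assume that $Z_t$ has a density. Define

$$\mu(z)=E(U_t|Z_t=z),\qquad \Omega=E\operatorname{Var}(U_t|Z_t),\qquad \nu=(1_N'\Omega^{-1}1_N)^{-1},\qquad w=\nu\,\Omega^{-1}1_N,$$

where $\Omega$ is assumed finite and nonsingular. Conditional heteroscedasticity is allowed, but our weights use the average conditional covariance. Since $\Omega=E\operatorname{Var}(Y_t|Z_t)$, all of $\Omega$, $\nu$ and $w$ are identified whatever $\mu$ may be.

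**Assumption 1.** $E\{\mu(Z_t)\mu(Z_t)'\}\preceq\kappa\Omega$.

Equivalently, the squared correlation between any $v'U_t$ and any function of $Z_t$ is at most $\kappa/(1+\kappa)$.

**Assumption 2.** $\|1_N'\Omega^{-1}\mu\|\le B$.

Assumption 1 implies Assumption 2 with $B=(\kappa/\nu)^{1/2}$, but $B$ is often much smaller. To interpret it, suppose $U_t$ is conditionally $N(\mu(Z_t),\Omega)$, and consider the log density of $Z_t$ at $z$ given $U_t$. Its derivative under a uniform shift of all disturbances is $1_N'\Omega^{-1}\mu(z)$, up to a term free of $z$.

*Example 1 (policy rule).* Let $U_t$ be Gaussian, and let $Z_t$ be a function of $\pi'U_t$ and an independent shock. Then $\mu=\Omega\pi\,E(\pi'U_t|Z_t=\cdot)/\pi'\Omega\pi$, so we may take $B^2=\kappa(1_N'\pi)^2/\pi'\Omega\pi$. This is bounded when policy responds to a weighted average with $\pi'\Omega\pi$ bounded away from zero. It vanishes when policy responds only to spreads.

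*Example 2 (latent confounders).* Let $U_t=\Gamma F_t+V_t$, where $E(V_t|Z_t,F_t)=0$ and $\operatorname{Var}V_t=\Sigma\succeq I$. Suppose $E\operatorname{Var}(F_t|Z_t)=I$ and $\operatorname{Var}E(F_t|Z_t)\preceq\kappa I$. Since $\Omega^{-1}\Gamma=\Sigma^{-1}\Gamma(I+\Gamma'\Sigma^{-1}\Gamma)^{-1}$, we may take $B^2=\kappa N/\lambda_{\min}(\Gamma'\Sigma^{-1}\Gamma)$. Strong factors give bounded $B$. The bias $1_N'\mu/N$ of the cross-sectional average need not tend to zero.

Let $M(z)=E(Y_t|Z_t=z)-EY_t$. The simple and GLS estimands are $\bar M=1_N'M/N$ and $m^*=w'M$. With $h=M-m^*1_N$, define the identified, finite-rank, nonnegative operator

$$(\mathcal J\phi)(z)=h(z)'\Omega^{-1}E\{h(Z_t)\phi(Z_t)\}.$$

It vanishes under exogeneity.

**Theorem 1.** *Fix the distribution of $(Y_t,Z_t)$.*

*(i) We have $m^*-m=\nu\,1_N'\Omega^{-1}\mu$.*

*(ii) The functions $m$ compatible with Assumptions 1 and 2, no smoothness being imposed, are exactly those satisfying*

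$$\|m-m^*\|\le B\nu,\qquad \langle m-m^*,\phi\rangle^2\le\nu\langle\phi,(\kappa I-\mathcal J)\phi\rangle\quad\text{for all }\phi.\tag{2}$$

*This set is nonempty if and only if $\mathcal J\preceq\kappa I$. It is then symmetric about $m^*$, with radius exactly $\min\{(\kappa\nu)^{1/2},B\nu\}$.*

*(iii) Let $\tilde w$ be the GLS weights formed from the covariance matrix of the simple residual $Y_t-\bar M(Z_t)1_N$. Then*

$$\tilde w'M-m^*=(I+\mathcal J)^{-1}\mathcal J(\bar M-m^*).$$

By (ii), $m^*$ minimizes the worst-case error over the identified set for every admissible $\kappa$ and $B$. The result relies on $m$ being common to all units. By (iii), the usual two-step procedure loses this robustness, because its residuals retain the endogenous part of the contrasts $QY_t$. The weights must be estimated net of the regression of every unit on $Z_t$.

## 3. Feasible GLS estimation

Fix $L\ge10$ and an integer $s>q/2$. Positive constants $c,C$, with or without subscripts, depend only on $L,s,q$. Throughout, $N\ge2$ and $T\ge C$.

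**Assumption 3.** The $(Z_t,U_t)$ are independent and identically distributed, and $Z_t$ has a density on $[0,1]^q$ lying between $1/L$ and $L$.

**Assumption 4.** The function $m$ and its derivatives of total order up to $s$ are bounded by $L$.

**Assumption 5.** $\Omega\succeq I$, $\operatorname{tr}\Omega\le LN$ and $\nu\le L/N$.

Strong cross-sectional dependence is allowed. The last condition excludes a sizeable shock that loads equally on all units, and it restricts only observable quantities. In Example 2 it holds, for suitable $L$, when $|\Sigma|$ is bounded and the distance from $1_N$ to the column space of $\Gamma$ has order $N^{1/2}$.

**Assumption 6.** For all $v$, $E\{(v'U_t)^4|Z_t\}\le L(v'\Omega v)^2$ almost surely.

This implies Assumption 1 with $\kappa=L^{1/2}$. No smoothness is required of $\mu$ or of the conditional covariance. Let $\mathcal P(B)$ be the class of models satisfying Assumptions 2–6, with $\lambda$ arbitrary and $0\le B\le LN^{1/2}$. At the upper endpoint Assumption 2 is redundant.

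The estimate rests on the identity

$$\bar Y_t=\text{constant}+m^*(Z_t)-w'QY_t+w'\{U_t-\mu(Z_t)\}.\tag{3}$$

The last term is uncorrelated with $QY_t$ and with every function of $Z_t$. Thus $m^*$ is the nonparametric part of a partly linear projection of the average on the contrasts.

Let $\mathcal S_j$ be the space of piecewise polynomials of degree less than $s$ on dyadic cubes of side $2^{-j}$, and let $\mathcal S_{-1}$ be the constants. Let the vector $\psi_j$ list a Lebesgue-orthonormal basis of $\mathcal S_j\ominus\mathcal S_{j-1}$. Choose $j_0$ so that

$$K=2^{qj_0}\asymp\{T\min(N,T)\}^{q/(2s+q)},$$

and stack $2^{-jq/2}(j+1)^{-1}\psi_j$, $0\le j\le j_0$, into a vector $\psi$. Put $x_t=(\psi(Z_t)',N^{-1/2}Y_t'Q)'$ and $n=\lfloor T/4\rfloor$. Remove the fixed effects by forming

$$X_k=(x_{2k}-x_{2k-1})/\sqrt2,\qquad y_k=(\bar Y_{2k}-\bar Y_{2k-1})/\sqrt2,\qquad k=1,\dots,2n.$$

Starting from $\theta_0=0$, compute

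$$\theta_k=\theta_{k-1}+\gamma X_k(y_k-X_k'\theta_{k-1}),\qquad \bar\theta=\frac1n\sum_{k=n}^{2n-1}\theta_k.\tag{4}$$

Set $\hat m=\psi'\bar\theta^{(1)}$, where $\bar\theta^{(1)}$ is the block of $\bar\theta$ corresponding to $\psi$. The estimate is defined for every $N$, inverts no matrix, and does not use $B$.

**Theorem 2.** *There is a step size $\gamma>0$, depending only on $L,s,q$, such that*

$$\sup_{\mathcal P(B)}E\|\hat m-m\|^2\le C\left\{(NT)^{-2s/(2s+q)}+\frac{B^2}{N^2}+\frac{e^{-cT/N}}{T}\right\}.\tag{5}$$

*If $N\ge T$, then over the exogenous models in $\mathcal P(0)$, those with $\mu=0$, a two-step version has MSE at most $CT^{-4s/(2s+q)}$.*

Serial dependence can be admitted at a logarithmic cost. Suppose $(Z_t,U_t)$ is stationary and $\beta$-mixing with $\beta(j)\le Le^{-j/L}$. Retaining every $\lceil2L\log T\rceil$-th observation gives a sample within total variation distance $L/T$ of an independent one. Hence (5) holds as an order in probability with $T/\log T$ in place of $T$.

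## 4. Lower bounds and optimal rates

Let $\mathcal R(B)=\inf\sup_{\mathcal P(B)}E\|\tilde m-m\|^2$, where the infimum is over all estimates $\tilde m$.

**Theorem 3.** *The following bounds hold, even if the disturbances are known to be conditionally Gaussian and homoscedastic.*

*(i) For all $N$, $\mathcal R(B)\ge c\{(NT)^{-2s/(2s+q)}+B^2/N^2\}$.*

*(ii) If $N\ge C_0T\log^5T$, then $\mathcal R(0)\ge c/(T\log^5T)$. This remains true if $m$ is known to be linear.*

*(iii) Every estimate based only on $(\bar Y_t,Z_t)$, $t\le T$, has maximum MSE over $\mathcal P(0)$ at least $c$.*

Combining Theorems 2 and 3 gives the main result.

**Corollary 1.** *Uniformly in $0\le B\le LN^{1/2}$,*

$$\mathcal R(B)\asymp(NT)^{-2s/(2s+q)}+B^2/N^2\qquad\text{if }N\le c_0T/\log T,$$

$$\frac{c}{T\log^5T}\le\mathcal R(B)\le\frac CT\qquad\text{if }N\ge C_0T\log^5T.$$

*If Assumption 2 is dropped, the minimax MSE has order $1/N$ for all $N\le T$. The estimate $\hat m$ attains all these upper bounds.*

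For bounded $B$ and $T^{s/(s+q)}\le N\le c_0T/\log T$, the rate is that of Stone (1982) for $NT$ independent observations with an exogenous regressor. By Theorem 3(iii), the simple estimate is not even uniformly consistent there.

The deterioration for larger $N$ is not a failure of identification, since $B=0$ gives $m=m^*$. Nor is it caused by the unknown covariance matrix alone, in view of the last part of Theorem 2. Under exogeneity an error in the weights only adds noise, which smoothing reduces. Under endogeneity it also adds a function of $Z_t$. Discarding units is no remedy, because Assumption 5 does not say that any prespecified subset has small GLS variance.

We have not determined the exact power of the logarithm for large $N$, or the minimax rate for bounded $B$ between the two ranges of Corollary 1.

## Appendix A. Proofs of theorems

**Proof of Theorem 1.** For a candidate $m$, the disturbance must be $U_t=Y_t-EY_t-m(Z_t)1_N$. It has the same $\Omega$ for every candidate, and $\mu=(m^*-m)1_N+h$. Since $1_N'\Omega^{-1}h=0$, part (i) follows, as does the first inequality in (2).

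Assumption 1 says that the map $\phi\mapsto\Omega^{-1/2}E(\mu\phi)$ has squared norm at most $\kappa$. Now

$$|\Omega^{-1/2}E(\mu\phi)|^2=\nu^{-1}\langle m^*-m,\phi\rangle^2+\langle\phi,\mathcal J\phi\rangle,$$

which gives the second inequality. The claims of nonemptiness and symmetry follow. Taking $\phi=m-m^*$ gives $\|m-m^*\|^2\le\kappa\nu$. The stated radius is attained in any direction in the null space of $\mathcal J$, which is nontrivial because $\mathcal J$ has finite rank.

For (iii), write $\tilde w=w+u$ with $1_N'u=0$, and put $g=\bar M-m^*$. Then $\tilde w'M=m^*+u'h$, and $u$ minimizes $\nu+u'\Omega u+\|u'h-g\|^2$. Hence $\Omega u+E\{h(u'h-g)\}$ is proportional to $1_N$. Multiplying by $h(z)'\Omega^{-1}$ gives $u'h+\mathcal J(u'h-g)=0$. ∎

**Proof of Theorem 2.** We have $|\psi_j(z)|^2\le C2^{jq}$, so $|\psi(z)|\le C$. By Taylor's theorem, the coefficient vector of $m$ on $\psi_j$ has norm at most $C2^{-js}$. Since $s>q/2$, there is an $\alpha_0$ with

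$$|\alpha_0|\le C,\qquad\|m-\psi'\alpha_0\|^2\le CK^{-2s/q}.$$

Work in the space of vectors $u=(\alpha',v')'$ with $1_N'v=0$, which contains all $X_k$ and $\theta_k$. By (3),

$$y_k=X_k'\theta+r_k+\epsilon_k,\qquad\theta=(\alpha_0',-N^{1/2}w'Q)'.$$

Here $r_k$ and $\epsilon_k$ are the normalized differences of $(m^*-\psi'\alpha_0)(Z_t)$ and $w'\{U_t-\mu(Z_t)\}$. Since $\Omega\succeq I$, we have $|w|^2\le\nu\le L/N$, so $|\theta|\le C$. By Theorem 1(i),

$$Er_k^2\le C(K^{-2s/q}+B^2/N^2).$$

Also $E\epsilon_kX_k=0$, because $Q\Omega w=0$.

Let $G=EX_kX_k'=\operatorname{Var}x_t$. Using $\|v'\mu\|^2\le L^{1/2}v'\Omega v$,

$$u'Gu=\|\psi'\alpha+N^{-1/2}v'\mu\|^2+\frac{v'\Omega v}{N}\ge c\left(\|\psi'\alpha\|^2+\frac{v'\Omega v}N\right).\tag{A.1}$$

The smallest eigenvalue of $G$ is therefore at least $c/\max(N,K\log^2T)$.

Let $E_Z$ denote expectation given $Z_{2k-1},Z_{2k}$. Assumptions 5 and 6 give

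$$E_Z|X_k|^4\le C,\qquad E_Z\epsilon_k^4\le C\nu^2,$$

$$\{E_Z(u'X_k)^4\}^{1/2}\le C\left[\{\alpha'\psi(Z_{2k})-\alpha'\psi(Z_{2k-1})\}^2+v'\Omega v/N\right].$$

The conditional Cauchy–Schwarz inequality and (A.1) now verify the conditions of Lemma 1, with $R=C$ and $\sigma^2=C\nu$. Apply that lemma with $u'Pu=c\|\psi'\alpha\|^2$, a form of rank at most $CK$. We obtain

$$E\|\hat m-m\|^2\le C\left[K^{-2s/q}+\frac{B^2}{N^2}+\frac K{NT}+\frac1T\exp\left\{-\frac{cT}{\max(N,K\log^2T)}\right\}\right].$$

Since $s>q/2$, we have $K\log^2T\le CT^{1-c}$. For $N\le T$, (5) follows from the choice of $K$. For $N>T$, the first and third terms are at most $C/T$, and $e^{-cT/N}$ is bounded away from zero, so (5) follows again.

Finally let $\mu=0$ and $N\ge T$. Run (4) on the first half of the sample, and put $\hat w=1_N/N-N^{-1/2}\bar\theta^{(2)}$, where $\bar\theta^{(2)}$ is the contrast block. Lemma 1 with $P=G$ gives

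$$E\,\hat w'\Omega\hat w=\nu+E(\hat w-w)'\Omega(\hat w-w)\le C/T.$$

On the second half, run (4) with response $\hat w'Y_t$ and regressors $\psi(Z_t)$ only. Given the first half, exogeneity makes Lemma 1 applicable with $\sigma^2=C\hat w'\Omega\hat w$. The MSE is at most $C(K^{-2s/q}+K/T^2)\le CT^{-4s/(2s+q)}$. ∎

**Proof of Theorem 3.** Take $Z_t$ uniform, $\lambda=0$ and $\phi(z)=z_1-1/2$. A normal variable with variance $a^2$ and absolute mean at most $a$ has fourth moment at most $10a^4$. This will verify Assumption 6.

*(i)* First let $U_t\sim N(0,I)$ be independent of $Z_t$. Partition $[0,1]^q$ into $K_1\asymp(NT)^{q/(2s+q)}$ equal cubes. On each, place a smooth bump with integral zero, height $cK_1^{-s/q}$ and arbitrary sign. Changing one sign has Kullback–Leibler divergence at most $CNTK_1^{-2s/q-1}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R(0)\ge cK_1^{-2s/q}$.

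Next let $Y_t\sim N(0,I)$ be independent of $Z_t$. This one distribution is generated by both of the models

$$m=\pm\delta\phi,\qquad U_t=Y_t\mp\delta\phi(Z_t)1_N,\qquad\delta=\min(B,N^{1/2})/N.$$

Both lie in $\mathcal P(B)$, so $\mathcal R(B)\ge\delta^2\|\phi\|^2\ge cB^2/N^2$.

*(iii)* In Lemma 2 take $p=1$, $S=\beta=1$ and $(\tau,\xi)=\pm(1,-1)$. The two models have $m=\pm\phi$ and give the same distribution to $(\bar Y_t,Z_t)$.

*(ii)* Put $\ell=\lceil\log T\rceil$, $d=\lceil C_1\ell^4T\rceil$ and $p=(\ell+1)d$, with $C_1$ as in Lemma 4. For suitable $C_0$ we have $p<N$. Let $F_{0t}=\ell^{-1/2}\phi(Z_t)$. For unit vectors $v_1,\dots,v_\ell\in\mathbb R^d$, define

$$W_{jt}=\ell(F_{jt}-F_{j-1,t})v_j+G_{jt},\qquad j=1,\dots,\ell.\tag{A.2}$$

Here the $F_{jt}\sim N(0,1)$, $j\ge1$, and $G_{jt}\sim N(0,I_d)$ are independent of one another and of the $Z_t$. Let $W_{0t}\sim N(0,I_d)$ be independent too, and stack $W_{0t},\dots,W_{\ell t}$ into $W_t\in\mathbb R^p$. Write $F_j$ for the $T$-vector of the $F_{jt}$, and $\mathbf W_j$ for the $T\times d$ matrix with rows $W_{jt}'$.

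Given $Z_t$, the vector $W_t$ is $N(\xi\phi(Z_t),S)$ with $S=I+\Lambda\Lambda'$, where $\Lambda$ holds the loadings on $F_{1t},\dots,F_{\ell t}$. We have $\operatorname{tr}S\le p+2\ell^3\le2p$. Adding the same constant to $F_{0t},\dots,F_{\ell t}$ leaves $W_t$ unchanged, so $\xi=-\ell^{-1/2}\Lambda1_\ell$. Hence $\xi'S^{-1}\xi\le1$.

With $\tau_0$ and $b_j$ from Lemma 3, and a further vector $v_0\in\mathbb R^d$, set

$$D_t=\tau_0\phi(Z_t)+\sum_{j=1}^\ell b_j'W_{jt}+2v_0'W_{0t}=\tau_0\phi(Z_t)+\beta_0'W_t.$$

If $|v_0|\le2$, then $|\beta_0|\le5$. For $\sigma=\pm1$, apply Lemma 2 with $(\tau,\beta)=\sigma(\tau_0,\beta_0)/5$. This gives models in $\mathcal P(0)$ with

$$m_\sigma=\frac{\sigma\tau_0\phi}{5p^{1/2}},\qquad\|m_+-m_-\|^2\ge c/p.$$

The observations are a fixed function of $(Z_t,W_t,\sigma D_t)_{t\le T}$ and independent noise.

Now draw $v_1,\dots,v_\ell$ uniformly from the unit sphere and $v_0$ from $N(0,I/d)$, all independently. Restricting to $|v_0|\le2$ alters the resulting laws by $o(1)$ in total variation, so we may ignore that restriction when comparing them.

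Condition on the $Z_t$, the $W_t$ and $v_1,\dots,v_\ell$. By Lemma 3, the vectors $D=(D_t)_{t\le T}$ and $\ell^{1/2}F_\ell$ are then Gaussian with the same mean. Their covariance matrices are $4\mathbf W_0\mathbf W_0'/d$ and $\varsigma^2I$, where $\varsigma^2\le1$ depends only on $\ell$.

By (B.2) below, $4\mathbf W_0\mathbf W_0'/d\succeq I$ with probability tending to one. On this event, $\sigma D$ can be simulated from $\sigma\ell^{1/2}F_\ell$ by adding centred Gaussian noise with covariance $4\mathbf W_0\mathbf W_0'/d-\varsigma^2I$. This operation involves neither $\sigma$ nor the $v_j$. Lemma 4 therefore shows that the two mixture laws $P_+,P_-$ of the data have total variation distance $o(1)$.

For any estimate, the average of the two Bayes risks is at least

$$\tfrac14\|m_+-m_-\|^2\{1-\operatorname{TV}(P_+,P_-)\}\ge c/p.$$

Since $p\asymp T\log^5T$, the proof is complete. ∎

## Appendix B. Lemmas

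**Lemma 1.** *Let $y_k=X_k'\theta+r_k+\epsilon_k$, where the $(X_k,r_k,\epsilon_k)$ are independent and identically distributed. Suppose $G=EXX'\succeq gI$ with $g>0$, $E\epsilon X=0$, and*

$$E|X|^2XX'\preceq RG,\qquad Er^2|X|^2\le R\,Er^2,\qquad E\epsilon^2XX'\preceq\sigma^2G.$$

*If $0<\gamma\le1/(4R)$ and $0\preceq P\preceq G$, then (4) satisfies*

$$E(\bar\theta-\theta)'P(\bar\theta-\theta)\le3\left\{\frac{|\theta|^2e^{-\gamma gn}}{\gamma n}+6Er^2+\frac{8\sigma^2\operatorname{rank}P}{n}\right\}.$$

**Proof.** The error $\Delta_k=\theta_k-\theta$ obeys

$$\Delta_k=(I-\gamma X_kX_k')\Delta_{k-1}+\gamma X_k(r_k+\epsilon_k).$$

By linearity it is the sum of three solutions, driven respectively by the initial value, by $r_k$ and by $\epsilon_k$. We bound each, retaining the notation $\Delta_k$ and writing $\bar\Delta$ for the average in (4).

*Initial value.* Here $E|\Delta_k|^2\le E|\Delta_{k-1}|^2-\gamma E\Delta_{k-1}'G\Delta_{k-1}$. Thus $E|\Delta_n|^2\le e^{-\gamma gn}|\theta|^2$. Summing over $n<k\le2n$ and using convexity gives the first term.

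*Approximation error.* Here $\Delta_0=0$. Expanding the square and using $2a(r-a)\le r^2-a^2$ gives

$$E|\Delta_k|^2\le E|\Delta_{k-1}|^2-\tfrac12\gamma E\Delta_{k-1}'G\Delta_{k-1}+\tfrac32\gamma Er^2.$$

Summing over $k\le2n$ gives $E\bar\Delta'G\bar\Delta\le6Er^2$.

*Noise.* Again $\Delta_0=0$, and $\Delta_k=(I-\gamma G)\Delta_{k-1}+\gamma\zeta_k$ with martingale differences

$$\zeta_k=X_k\epsilon_k-(X_kX_k'-G)\Delta_{k-1}.$$

Note that $G^2\preceq RG$, so $\gamma G\preceq I$. Suppose $E\Delta_{k-1}\Delta_{k-1}'\preceq4\gamma\sigma^2I$. Then

$$E\zeta_k\zeta_k'\preceq2\sigma^2G+8\gamma R\sigma^2G\preceq4\sigma^2G,$$

and consequently

$$E\Delta_k\Delta_k'\preceq4\gamma\sigma^2\{(I-\gamma G)^2+\gamma G\}\preceq4\gamma\sigma^2I.$$

Both bounds hold for all $k$ by induction. Now $\bar\Delta=n^{-1}\sum_{j<2n}H_j\zeta_j$, where

$$H_j=\gamma\sum_{k=\max(j,n)}^{2n-1}(I-\gamma G)^{k-j}$$

commutes with $G$ and satisfies $0\preceq H_j\preceq G^{-1}$. Hence $E\bar\Delta\bar\Delta'\preceq8\sigma^2G^{-1}/n$. Finally, $\operatorname{tr}(PG^{-1})\le\operatorname{rank}P$. ∎

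**Lemma 2.** *Let $1\le p<N$, let $Z_t$ be uniform, and let $\phi(z)=z_1-1/2$. Given $Z_t$, let $W_t\sim N(\xi\phi(Z_t),S)$ in $\mathbb R^p$, where*

$$S\succeq I,\qquad\operatorname{tr}S\le2p,\qquad\xi'S^{-1}\xi\le1.$$

*Let $A$ be an $N\times p$ matrix with orthonormal columns orthogonal to $1_N$. Let $\eta_t\sim N(0,I_N)$ and $e_t\sim N(0,2/N)$ be independent of each other and of $(Z_t,W_t)$, with independence across $t$. If $|\tau|\le1$ and $|\beta|\le1$, then*

$$Y_t=(2N/p)^{1/2}AW_t+(Q-AA')\eta_t+\left[p^{-1/2}\{\tau\phi(Z_t)+\beta'W_t\}+e_t\right]1_N$$

*defines a conditionally Gaussian, homoscedastic model in $\mathcal P(0)$ with $m=\tau\phi/p^{1/2}$.*

**Proof.** For $v\in\mathbb R^N$ put $x=A'v$, $y=N^{-1/2}1_N'v$ and $a=\sqrt2x+y\beta$. Then

$$v'\Omega v=(N/p)\,a'Sa+|(Q-AA')v|^2+2y^2.\tag{B.1}$$

Since $|a|^2\ge|x|^2-y^2$, we have $\Omega\succeq I$. Summing (B.1) over an orthonormal basis gives $\operatorname{tr}\Omega\le7N$.

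Subject to $1_N'v=1$, (B.1) is minimized when its first two terms vanish. Thus $\nu=2/N$ and $w'U_t=e_t$. It follows that $w'\mu=0$, which is Assumption 2 with $B=0$. Lastly,

$$\{v'\mu(z)\}^2=(N/p)(a'\xi)^2\phi(z)^2\le v'\Omega v,$$

which gives Assumption 6. ∎

**Lemma 3.** *In (A.2), for fixed unit vectors $v_j$ and given $Z_t,W_{1t},\dots,W_{\ell t}$,*

$$\ell^{1/2}F_{\ell t}\sim N\Big(\tau_0\phi(Z_t)+\sum_{j=1}^\ell b_j'W_{jt},\ \varsigma^2\Big).$$

*Here $\sum_j|b_j|^2\le1$. The numbers $\tau_0\in[e^{-1},1]$ and $\varsigma^2\le1$ depend only on $\ell$.*

**Proof.** The conditional precision matrix $\Pi$ of $(F_{1t},\dots,F_{\ell t})$ is given by

$$u'\Pi u=\sum_{j=1}^\ell u_j^2+\ell^2\sum_{j=1}^\ell(u_j-u_{j-1})^2,\qquad u_0=0.$$

Let $u$ be the last column of $\Pi^{-1}$. Completing the square gives

$$\tau_0=\ell^2u_1,\qquad b_j=\ell^{3/2}(u_j-u_{j-1})v_j,\qquad\varsigma^2=\ell u_\ell.$$

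Moreover,

$$u_\ell=u'\Pi u\ge\ell^2\sum_j(u_j-u_{j-1})^2\ge\ell u_\ell^2.$$

Therefore $\sum_j|b_j|^2\le\varsigma^2\le1$.

Put $a_j=\ell^2(u_j-u_{j-1})$ for $j\le\ell$, and $a_{\ell+1}=1$. The equations defining $u$ are $a_{j+1}=a_j+u_j$. If $a_1\le0$, all $a_j$ would be nonpositive, which is impossible. So $0<a_1\le\dots\le a_{\ell+1}=1$, and $u_j=\ell^{-2}\sum_{i\le j}a_i\le a_j/\ell$. Hence $1\le a_1(1+1/\ell)^\ell\le e\,a_1$, where $a_1=\tau_0$. ∎

The last lemma uses three standard facts.

First, let $\mathbf G$ be a $T\times d$ standard Gaussian matrix with $d\ge T$. With probability at least $1-2e^{-T/2}$, all its singular values lie within $2T^{1/2}$ of $d^{1/2}$ (Davidson and Szarek, 2001, Theorem II.13). On that event

$$|\mathbf G\mathbf G'/d-I|\le8(T/d)^{1/2}.\tag{B.2}$$

Second, suppose a probability density on a convex set has log-Hessian $\preceq-I/2$. Then $\operatorname{Var}f\le2E|\nabla f|^2$ for smooth $f$ (Brascamp and Lieb, 1976).

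Third, for $v$ uniform on the unit sphere of $\mathbb R^d$,

$$g(y):=\log Ee^{y'v}=\sum_k\log(1+|y|^2/\rho_k^2),$$

where the $\rho_k$ are the positive zeros of the Bessel function $J_{d/2-1}$. They satisfy $\sum\rho_k^{-2}=1/(2d)$ and $\sum\rho_k^{-4}=1/\{2d^2(d+2)\}$ (Watson, 1944, §§15.41, 15.51). The Hessian of the $k$th summand differs from $2I/\rho_k^2$ by at most $6|y|^2/\rho_k^4$ in norm. Hence

$$|\nabla^2g(y)-I/d|\le3|y|^2/d^3.\tag{B.3}$$

The use of a variance inequality to prove decay of dependence along a chain is familiar from spin systems; see Otto and Reznikoff (2007).

**Lemma 4.** *In (A.2), let the $v_j$ be independent and uniform on the unit sphere. Let $\ell=\lceil\log T\rceil$ and $d=\lceil C_1\ell^4T\rceil$, with $C_1$ a sufficiently large absolute constant. Given $Z_1,\dots,Z_T$, the laws of*

$$(\mathbf W_1,\dots,\mathbf W_\ell,F_\ell)\qquad\text{and}\qquad(\mathbf W_1,\dots,\mathbf W_\ell,-F_\ell)$$

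*have total variation distance tending to zero, uniformly in the $Z_t$.*

**Proof.** Let $\mathcal B=\{x\in\mathbb R^T:|x|\le2T^{1/2}\}$, which contains $F_0$. Conditioning $F_1,\dots,F_\ell$ to lie in $\mathcal B$ changes each law by at most $\ell e^{-cT}$, so we do so.

Write $\mathbf W_j=\mathbf G_j+\ell h_jv_j'$, where $h_j=F_j-F_{j-1}$ and $|h_j|\le4T^{1/2}$. If $|\mathbf G_jv_j|\le2T^{1/2}$, an event of probability at least $1-e^{-cT}$, then

$$|\mathbf W_j\mathbf W_j'-\mathbf G_j\mathbf G_j'|\le32\ell^2T.$$

By (B.2), for large $C_1$ the event

$$\mathcal E=\left\{\max_j|\mathbf W_j\mathbf W_j'/d-I|\le\frac1{20\ell^2}\right\}$$

has probability tending to one. It does not involve the sign attached to $F_\ell$.

Integrate out $v_j$. Given the $F$'s, the density of $\mathbf W_j$ relative to a standard Gaussian matrix is $\exp V_j(h_j)$, where

$$V_j(h)=g(\ell\,\mathbf W_j'h)-\ell^2|h|^2/2.$$

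This function is even. On $\mathcal E$, and for $|h|\le4T^{1/2}$, (B.3) gives

$$|\nabla^2V_j(h)|\le\frac1{20}+\frac{192\,\ell^4T}{d}\le\frac1{10}.\tag{B.4}$$

Now integrate out $F_1,\dots,F_{\ell-1}$ in turn. On $\mathcal B\times\mathcal B$ define $H_1(x,y)=V_1(y-x)$ and

$$H_{j+1}(x,z)=\log\int_{\mathcal B}\exp\{H_j(x,y)+V_{j+1}(z-y)-|y|^2/2\}\,dy.\tag{B.5}$$

Relative to a common reference measure, the two laws have densities $\exp H_\ell(F_0,y)$ and $\exp H_\ell(F_0,-y)$, where $y$ denotes the last component. Also $H_j(-x,-y)=H_j(x,y)$.

We claim that, on $\mathcal E$,

$$|\partial_y^2H_j|\le1/5,\qquad|\partial_x\partial_yH_j|\le5^{-j}.\tag{B.6}$$

For $j=1$ this follows from (B.4). Suppose it holds for $j$. The probability density in $y$ proportional to the integrand in (B.5) then has log-Hessian $\preceq-I/2$. Taking moments under that density,

$$\partial_z^2H_{j+1}=E\nabla^2V_{j+1}+\operatorname{Var}(\nabla V_{j+1}),\qquad\partial_x\partial_zH_{j+1}=\operatorname{Cov}(\partial_xH_j,\nabla V_{j+1}).$$

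By the Brascamp–Lieb and Cauchy–Schwarz inequalities, the first matrix has norm at most $1/10+2/100$. The second has norm at most $2\cdot5^{-j}/10=5^{-j-1}$. This proves (B.6).

By symmetry,

$$H_\ell(x,y)-H_\ell(x,-y)=\tfrac12\{H_\ell(x,y)-H_\ell(x,-y)-H_\ell(-x,y)+H_\ell(-x,-y)\}.$$

The right side is an integral of the mixed derivative. Its absolute value is therefore at most

$$2|x||y|\,5^{-\ell}\le8T^{1-\log5}\to0.$$

The likelihood ratio thus tends to one uniformly on $\mathcal E$, which proves the lemma. ∎
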